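# A product formula, up to logarithms, for the oracle complexity of deterministic inexact logarithmic-quadratic proximal methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Inexact logarithmic-quadratic proximal (LQP) methods treat a monotone complementarity problem through a sequence of approximately solved nonlinear systems. This paper determines, up to logarithmic factors, the smallest residual that a deterministic method can guarantee from $N$ such systems. The systems have bounded proximal parameters and bounded constant shifts. They are solved under Yuan's criterion, which admits errors about $r$ times as long as the step. A solution is known to lie in a translate of a compact symmetric convex set $X$, and the residual is measured in any absolute norm, with dual unit ball $K$. For $r\ge10$ and $N$ at least of order $r^2$, the other parameters being fixed, the answer is $r^2\mathfrak m_N(X)\mathfrak m_N(K)$, where $\mathfrak m_N$ is the sequential fat-shattering scale. The logarithmic factors affect both $N$ and the residual, and do not involve the dimension. With the Lipschitz constant in place of $r^2$, the same formula holds for Lipschitz monotone equations and every norm. Only oracle calls are counted.

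**Keywords** Nonlinear complementarity problems · Logarithmic-quadratic proximal method · Inexact criterion · Stopping rule · Oracle complexity

## 1 Introduction

Let $F:\mathbb R^n_+\to\mathbb R^n$ be continuous and monotone. The nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

Equivalently, the vector $\operatorname{res}(x)=\min\{x,F(x)\}$ must vanish. We write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for its unit ball.

The LQP method of Auslender, Teboulle and Ben-Tiba [2] replaces (1.1) by a sequence of systems of equations. Fix $\mu\in(0,1)$. Given $x\ge0$, $c\in(0,1]$ and a shift $b\in\mathbb R^n$, an *LQP call* returns $y,s\ge0$ and an error $\xi$ with

$$c\,(F(y)-b)+y-(1-\mu)x-s=\xi,\qquad y_js_j=\mu x_j^2\quad(1\le j\le n). \tag{1.2}$$

For $x>0$ and $b=\xi=0$ this is the system of [2]. The shift changes only its constant term, and the bound $c\le1$ fixes the scale of $F$.

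Burachik and Svaiter [5] showed that a constant relative error can be tolerated. Yuan [22] went further and required only

$$|\xi^T(x-y)|\le\eta|x-y|^2,\qquad |\xi|\le r(1+\mu)|x-y|, \tag{1.3}$$

where $\eta\in(0,1)$ and $r>\eta$ may be arbitrarily large. He proved convergence of two methods under (1.3), and tested them with a stopping rule based on the maximum norm of $\operatorname{res}(x)$. This leaves two questions. What does a large $r$ cost? How many calls are needed when the errors are controlled in the Euclidean norm but the stopping rule uses another norm?

When all norms are Euclidean and a solution lies within distance $R$, the optimal residual is of order $R/N$, both for exact proximal steps [10,16] and for Lipschitz operators [6,21]. Recent work shows that mixed geometries allow faster rates in other problems. For matrix games see [8], and for smooth convex minimization over $\ell_p$ balls see [11]. The closest work is [3]. It bounds the error of Lipschitz convex minimization from above by sequential fat-shattering and from below by ordinary fat-shattering. Those bounds nearly agree for $\ell_p$ balls and several other sets. We know of no corresponding result for residuals of monotone problems in general norms.

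Our answer uses the following quantity, taken from [17]. A *tree of depth $j$ and margin $\sigma$* in a bounded set $U$ is a complete binary tree of depth $j$ with these labels. Each inner node carries a test $(g,h)$ with $|g|\le1$ and $h\in\mathbb R$. Each leaf carries a point $u\in U$. Leaves below the right child of a node satisfy $g^Tu\ge h+\sigma$, and leaves below its left child satisfy $g^Tu\le h-\sigma$. Let $\mathfrak m_j(U)$ be the supremum of the possible margins. It is nonincreasing in $j$, scales with $U$, and is not increased by passing to subsets or orthogonal projections. Put $R_U=\sup_{u\in U}|u|$.

Let $X=-X$ be compact and convex, and let $\|\cdot\|$ be a norm with dual unit ball $K$. For the NCP we assume that the norm is *absolute*, that is, it depends only on the moduli of the coordinates.

Let $\mathcal E_N$ be the infimum of the numbers $\varepsilon$ for which there are a constant $H$ and a deterministic method with the following property. Given any $x^0\ge0$, the method makes at most $N$ calls, all with $|b|\le H$, and outputs $x\ge0$ with $\|\operatorname{res}(x)\|\le\varepsilon$. It must do so for every continuous monotone $F$ having a solution in $x^0+X$, and for all answers satisfying (1.2) and (1.3). Put

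$$\theta=1-\eta,\qquad \rho=(1+\mu)(1+r),\qquad \kappa=\rho^2/\theta .$$

**Theorem 1.1** *There is an absolute constant $\ell_0$ with the following property. Let $\|\cdot\|$ be absolute, let $N\ge1$ and $\alpha,\beta>0$, and let $\ell$ be an integer with*

$$\ell\ge\max\{\ell_0,\ \log N,\ \log(R_X/\alpha),\ \log(R_K/\beta)\}. \tag{1.4}$$

*(a) If $\mathfrak m_N(X)\le\alpha$, $\mathfrak m_N(K)\le\beta$ and $N\ge(\rho/\theta)^2$, then $\mathcal E_{N\ell^{34}}\le\kappa\ell^9\alpha\beta$.*

*(b) If $\mathfrak m_N(X)>\alpha$, $\mathfrak m_N(K)>\beta$ and $r\ge10$, then $\mathcal E_m\ge r^2\alpha\beta/1200$ for $1\le m\le N/\ell^2$.*

Thus, up to logarithms, the criterion, the location of the solution and the stopping rule contribute three separate factors. The position of $X$ relative to $K$ plays no role, and no regularity of the sequences $\mathfrak m_j$ is assumed. We have not tried to reduce the powers of $\ell$, and we do not bound the arithmetic between calls.

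Section 2 presents the method and its contraction property. Section 3 constructs the search rule that the method uses. Section 4 proves Theorem 1.1 and its counterpart for equations. Examples are given in Sect. 5, and Sect. 6 concludes. Throughout, $C$ denotes absolute constants, and $\ell_0$ is taken large compared with them.

## 2 The derived prediction–correction method

A *$(T,\gamma)$ search rule* for a set $U$ proposes points $p^1,\dots,p^T$ and receives a unit vector $g^t$ after each proposal. Whatever vectors it receives, it must ensure

$$\min_{t\le T}\ (g^t)^T(p^t-u)\le\gamma\qquad\text{for all }u\in U. \tag{2.1}$$

With the data of Theorem 1.1(a), put

$$U=\alpha^{-1}X+\beta^{-1}K+\ell^5\sqrt N\,\mathcal B, \tag{2.2}$$

and suppose that a $(T,\ell^4)$ search rule for $U$ is given. Start from $a=x^0$, $b=0$ and $\tau=\alpha$, and perform the following stage $2\ell+1$ times.

**Step 0** Put $\gamma=\ell^4\tau$ and $Q=(a+\tau U)\cap\mathbb R^n_+$. Restart the rule, scaled to a $(T,\gamma)$ rule for $a+\tau U$.

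**Step 1** (prediction) For $t=1,\dots,T$, let $x^t$ be the Euclidean projection of the proposal $p^t$ onto $Q$. Make the call $(x^t,1,b)$, obtain $y^t$ and $\xi^t$, and put

$$d^t=\xi^t+(1+\mu)(x^t-y^t).$$

If $(d^t)^T(p^t-x^t)\ge0$, let $\tilde d^t=d^t$. Otherwise let $\tilde d^t$ be the projection of $d^t$ onto $(p^t-x^t)^\perp$. Give the rule $\tilde d^t/|\tilde d^t|$, or any unit vector if $\tilde d^t=0$.

**Step 2** (correction) Choose weights $\lambda_t\ge0$ with sum one and a vector $q\ge0$ such that

$$\sum_t\lambda_t\big[(d^t)^T(x^t-u)-\gamma|d^t|\big]+q^Tu\le0\qquad\text{for all }u\in a+\tau U. \tag{2.3}$$

Put $\bar y=\sum\lambda_ty^t$ and $v=\sum\lambda_td^t-q$. Replace $(a,b,\tau)$ by $(\bar y,\,b+v,\,\tau/2)$.

The output is a predictor $y^t$ of the last stage for which $|x^t-y^t|$ is smallest.

**Remark 2.1** Up to a factor, $d^t$ is the descent direction of [22]. The passage to $\tilde d^t$ is a device of Cutkosky [7]. Inequality (2.3) is an accuracy certificate in the sense of [14], and averaging the pairs $(y^t,d^t)$ follows the transportation formula of [4]. The stages resemble recursive regularization [1], but each stage adds only a constant vector to $F$. This is why no smoothness of the norm is needed.

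**Lemma 2.1** *Let $(y,s,\xi)$ answer the call $(x,1,b)$. Put $\delta=x-y$, $d=\xi+(1+\mu)\delta$ and $G=F-b$. Then $|d|\le\rho|\delta|$ and*

$$G(z)^T(z-y)\ge G(y)^T(z-y)\ge d^T(z-x)+\theta|\delta|^2\qquad(z\ge0), \tag{2.4}$$

$$\|\operatorname{res}(y)\|\le\|b\|+2\rho R_K|\delta|. \tag{2.5}$$

*Proof* Let $w=s+\mu y-2\mu x$. Since $s_j+\mu y_j\ge2\sqrt{\mu s_jy_j}=2\mu x_j$, we have $w\ge0$. By (1.2),

$$w_jy_j=\mu\delta_j^2,\qquad G(y)=d+w.$$

By (1.3), $|d|\le\rho|\delta|$ and $d^T\delta\ge(\mu+\theta)|\delta|^2$. Hence

$$G(y)^T(z-y)\ge d^T(z-x)+d^T\delta-\mu|\delta|^2,$$

and (2.4) follows using monotonicity. Moreover,

$$|\min\{y_j,F_j(y)\}|\le\min\{y_j,w_j\}+|d_j|+|b_j|\le|\delta_j|+|d_j|+|b_j|.$$

An absolute norm is monotone in the moduli of the coordinates, and $\|\cdot\|\le R_K|\cdot|$. This gives (2.5). □

**Lemma 2.2** *Step 2 can always be carried out.*

*Proof* For $u\in Q$ we have $(p^t-x^t)^T(x^t-u)\ge0$. In both cases of Step 1 it follows that

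$$(d^t)^T(x^t-u)\le(\tilde d^t)^T(p^t-u),\qquad|\tilde d^t|\le|d^t|.$$

By (2.1), one of the brackets in (2.3) is therefore nonpositive at each $u\in Q$. Every other point of $a+\tau U$ has a negative coordinate.

Apply the minimax theorem to the brackets and the coordinate functions on $a+\tau U$. It gives $(\lambda,q)\ge0$, not zero, satisfying (2.3). Since $a+\tau U$ contains a strictly positive point, $\lambda\ne0$, and we can normalize. □

Progress is measured by

$$\operatorname{gap}(a,b)=\sup_{z\ge0}\,(F(z)-b)^T(a-z).$$

Every solution $x^*$ of (1.1) has $\operatorname{gap}(x^*,0)=0$.

**Theorem 2.1** *Let $N\ge(\rho/\theta)^2$. Suppose that at the start of a stage some $a^*\ge0$ in $a+(\tau/\alpha)X$ satisfies $\operatorname{gap}(a^*,b)\le4\kappa\gamma^2$. Then*

$$\|v\|\le5\kappa\ell^8\beta\tau,\qquad \operatorname{gap}(\bar y,b+v)\le\kappa\gamma^2,\qquad \min_t|x^t-y^t|\le3\gamma\rho/\theta. \tag{2.6}$$

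*Proof* Put

$$S=\sum\lambda_t(d^t)^Tx^t,\qquad \Delta^2=\sum\lambda_t|x^t-y^t|^2,\qquad \bar x=\sum\lambda_tx^t\in Q.$$

Inequality (2.3) gives

$$S-v^Tu\le\gamma\rho\Delta\qquad(u\in a+\tau U). \tag{2.7}$$

Average the second inequality of (2.4) at $z=a^*$. Since $q^Ta^*\ge0$, we get $4\kappa\gamma^2\ge v^Ta^*-S+\theta\Delta^2$. Together with (2.7), this yields

$$v^T(a^*-u)\le4\kappa\gamma^2+\gamma\rho\Delta-\theta\Delta^2\le5\kappa\gamma^2\qquad(u\in a+\tau U). \tag{2.8}$$

Taking $u=a^*$ gives $\Delta\le3\gamma\rho/\theta$, and hence the third assertion.

The set $a+\tau U$ contains $a^*+(\tau/\beta)K+\tau\ell^5\sqrt N\mathcal B$. Therefore (2.8) also gives

$$(\tau/\beta)\|v\|+\tau\ell^5\sqrt N\,|v|\le5\kappa\gamma^2 .$$

This proves the first assertion. It also shows $|v|\le\gamma\rho$, because $\ell\sqrt N\ge5\rho/\theta$.

Finally, averaging (2.4) gives $G(z)^T(z-\bar y)\ge v^Tz-S+\theta\Delta^2$ for all $z\ge0$. Using (2.7) at $u=\bar x$, we obtain

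$$(G(z)-v)^T(\bar y-z)\le S-v^T\bar y-\theta\Delta^2\le(\gamma\rho+|v|)\Delta-\theta\Delta^2\le\kappa\gamma^2 .\qquad\square$$

## 3 The search rule

This section shows that a symmetric convex set without deep trees can be searched quickly. We first treat sets with $\mathfrak m_j\le\Sigma/j$. We then show that every set has this form outside a subspace of small dimension. That subspace is handled by a variable metric.

Let $Z$ be a standard Gaussian vector and let $\omega(V)=\mathbb E\sup_{u\in V}u^TZ$. We use the following published facts.

**(F1)** (Milman–Pisier [13], in the form given in [12]) If $V\subset\mathbb R^D$ is compact, convex and symmetric, then

$$\omega(V)\le C\log(1+D)\sum_{k=1}^D\ \sup_{\dim E=k}\operatorname{vol}_k(P_EV)^{1/k},$$

where $P_E$ denotes orthogonal projection.

**(F2)** (Sudakov and Chevet, see [9]) A bounded set $V$ can be covered by at most $\exp(C\omega(V)^2/\varepsilon^2)$ balls of radius $\varepsilon$. If $G\succeq0$ and $\Gamma$ is an $n\times D$ standard Gaussian matrix, then

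$$\mathbb E\|G^{1/2}\Gamma\|_{\rm op}\le\sqrt{\operatorname{tr}G}+\sqrt{D\|G\|_{\rm op}}.$$

**(F3)** (Šidák [19] and Vitale [20]) The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Also, for bounded $V$,

$$\mathbb E\exp\sup_{u\in V}\big(u^TZ-|u|^2/2\big)\le e^{\omega(V)}.$$

A *forecaster* is a map that assigns a number to each finite sequence $g_1,\dots,g_t$ in $\mathcal B$. A family of forecasters has *accuracy $\sigma$ on $U$ for horizon $T$* if, for every $u\in U$ and every $g_1,\dots,g_T$, one member is within $\sigma$ of $g_t^Tu$ for all $t\le T$. By adding forecasters one obtains families for sums and products of sets. The accuracies then add and the sizes multiply. The next lemma is the covering argument of [17].

**Lemma 3.1** *(i) If $\mathfrak m_k(U)<\sigma$, then some family of at most $(1+T(2R_U/\sigma+2))^{k-1}$ forecasters has accuracy $4\sigma$ on $U$ for horizon $T$.*

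*(ii) If fewer than $2^T$ forecasters have accuracy $\sigma$ on $U$ for horizon $T$, then $\mathfrak m_T(U)\le\sigma$.*

*Proof* (i) For nonempty $S\subset U$, let $\operatorname{dp}(S)\le k-1$ be the largest depth of a tree of margin $\sigma$ in $S$. Divide $\mathbb R$ into intervals of length $\sigma$. A forecaster keeps a set $S$, initially $U$.

Given $g$, call an interval $I$ good if $S_I=\{u\in S:g^Tu\in I\}$ is nonempty and $\operatorname{dp}(S_I)=\operatorname{dp}(S)$. Two good intervals are less than $2\sigma$ apart, since otherwise their trees could be joined into a deeper one. Any point of a good interval is thus within $4\sigma$ of all points of all good intervals.

The forecaster outputs such a point, or $0$ if there is none, except at up to $k-1$ scheduled times. At a scheduled time it outputs a point of a scheduled interval $I$ and replaces $S$ by $S_I$. For a given $u$, schedule exactly the times at which the interval containing $g^Tu$ is not good. Each of them lowers $\operatorname{dp}(S)$. Counting schedules gives the bound.

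(ii) In a tree of margin greater than $\sigma$, a forecaster that is accurate for a leaf along its path determines that path. □

**Lemma 3.2** *We have $\mathfrak m_j(\mathcal B)\le j^{-1/2}$, and $\mathfrak m_j(U)\le4\omega(U)/j$ for every bounded $U$.*

*Proof* Take a tree of depth $j$ and margin $\sigma>0$. If it lies in $\mathcal B$, follow a path with independent random signs $\epsilon_t$. Then $j\sigma\le\mathbb E|\sum\epsilon_tg_t|\le\sqrt j$.

In general, assign to the leaf $u$ the set of points $x$ with $|g^T(x-u)|<\sigma$ for all tests on its path. These $2^j$ sets are disjoint. By (F3), each has measure at least $0.68^j$ under the normal law $N(u,\sigma^2I)$. The pointwise maximum of the densities of these laws therefore has integral at least $1.36^j\ge e^{j/4}$. By (F3) again, this integral is at most $e^{\omega(U)/\sigma}$. □

The plan of the next proof, a minimax step followed by symmetrization, is that of [3].

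**Lemma 3.3** *Let $T\ge2$ and $W=W_1\times W_2$, where each $W_i$ is compact and symmetric and $\mathfrak m_j(W_i)\le\Sigma/j$ for $j\le T$. There is a rule proposing points $p^t$ against vectors $g^t\in\mathcal B$ with the following property. If $t\le T$ and $u\in W$ satisfies $(g^i)^T(p^i-u)\ge0$ for all $i\le t$, then*

$$\sum_{i\le t}(g^i)^T(p^i-u)\le C\Sigma\log^2T .$$

*Proof* It suffices to treat $t=T$, since zero vectors can be appended. By symmetry $R_{W_i}=\mathfrak m_1(W_i)$, so $W\subset2\Sigma\mathcal B$. Restrict the proposals to this ball and describe a round by the affine function $\psi(u)=g^T(p-u)$.

A game of finite length is determined. So suppose that the opponent can force the existence of $u\in W$ with all $\psi_t(u)\ge0$ and $\sum\psi_t(u)>A$. We must bound $A$.

At a position winning for the opponent, each proposal $p$ has a winning reply $\psi$, and $\psi(p)=0$. By compactness and the minimax theorem, some finitely supported distribution on winning replies satisfies $\mathbb E\psi(u)\le\Sigma/T$ on the whole ball.

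Generate a play $\psi_1,\dots,\psi_T$ from these distributions, and let $u$ be a winning point chosen as a function of the play. At each position also draw an independent copy $\psi'_t$, which does not affect the play. Then

$$\mathbb E\sum_t\psi_t'(u)\le\Sigma. \tag{3.1}$$

Put $\sigma_0=64\Sigma/T$, and let $\sigma$ run through the numbers $2^i\sigma_0\le4\Sigma$, $i\ge0$. Apply Lemma 3.1(i) to both factors, with margin $\sigma/32$ and $k=\lfloor32\Sigma/\sigma\rfloor+1$. This gives $e^{H_\sigma}$ forecasters of accuracy $\sigma/4$ on $W$ for horizon $2T$, where $H_\sigma\le C(\Sigma/\sigma)\log T$.

We may generate each round by drawing two functions, showing their slopes to the forecasters, and then tossing a coin to decide which is $\psi_t$. Let a forecaster mark a function if its forecast of the value is at least $3\sigma/4$. Let $a$ and $a'$ count the marked $\psi_t$ and the marked $\psi'_t$. Since $(e^{0.4}+e^{-0.8})/2<1$, conditioning on successive rounds gives $\mathbb Ee^{0.4(a-2a')}\le1$. Hence the maximum of $a-2a'$ over the family has mean at most $2.5H_\sigma$. Using a forecaster that is accurate for $u$, we get

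$$\mathbb E\,\#\{t:\psi_t(u)\ge\sigma\}\le2\,\mathbb E\,\#\{t:\psi'_t(u)\ge\sigma/2\}+2.5H_\sigma. \tag{3.2}$$

Now mark forecasts that are at most $-3\sigma/4$ instead, and exchange the roles of $a$ and $a'$. An accurate forecaster marks no $\psi_t$, so

$$\mathbb E\,\#\{t:\psi'_t(u)\le-\sigma\}\le2.5H_\sigma. \tag{3.3}$$

For $0\le z\le4\Sigma$ we have $z\le\sigma_0+\sum_{\sigma\le z}\sigma$ and $\sum_{\sigma\le2z}\sigma\le4z$. Multiply (3.3) by $\sigma$ and sum over $\sigma$. This bounds the expected sum of the negative parts of the $\psi'_t(u)$ by $C\Sigma\log^2T$. By (3.1), the same kind of bound holds for the positive parts. Treating (3.2) in the same way gives $A\le C\Sigma\log^2T$. □

The following lemma is the main geometric step.

**Lemma 3.4** *Let $U\subset e^\ell\mathcal B$ be compact, convex and symmetric, with $\mathfrak m_N(U)<1$. Let $\ell\ge\max\{\ell_0,\log N\}$ be an integer. Then there is a subspace $E$ with*

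$$\dim E\le6N\ell^{11},\qquad \mathfrak m_j(P_{E^\perp}U)\le N\ell^9/j\quad(j\le N).$$

*Proof* Put $D=N\ell^9$. Let $V$ be an orthogonal projection of $U$ with $\Sigma:=\max_{j\le N}j\,\mathfrak m_j(V)>D$. We prove the following claim.

> For each $j\le N$ there is a subspace $E_j$ with $\dim E_j\le D$ and $\mathfrak m_j(P_{E_j^\perp}V)\le\sigma:=\Sigma/(4j)$.

Removing the subspaces $E_j$ for the at most $2\ell$ powers of two $j\le N$ then halves $\Sigma$. Initially $\Sigma\le e^{2\ell}$, so at most $3\ell$ repetitions prove the lemma.

Suppose that the claim fails for some $j$. We shall average the leaves of many trees and contradict $\mathfrak m_N(V)<1$.

*Spreading the tests.* For every subspace of dimension at most $D$, there is a tree of depth $j$ and margin $\sigma$ in $V$ whose tests are orthogonal to it. To each tree of this depth and margin attach the matrix $\mathbb E\,gg^T$, where $g$ is a uniformly chosen test on a uniformly chosen path.

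Let $P\succeq0$ have trace one. Avoiding its $D$ leading eigenvectors gives a tree with $\mathbb E\,g^TPg\le1/(D+1)$. By the minimax theorem, there is a finitely supported distribution on trees whose mean matrix $G$ satisfies

$$\operatorname{tr}G\le1,\qquad G\preceq I/D .$$

*Partitioning $V$.* Since $\mathfrak m_N(V)<1$ and $\Sigma>D$, we have $\mathfrak m_i(V)\le\Sigma/i$ for all $i\le D$. Take a subspace of dimension $k\le D$ and put $i=\lceil k/\ell\rceil$. Apply Lemma 3.1(i) with depth $i$ and margin $2\Sigma/i$ to an orthonormal basis of the subspace. It covers the projection of $V$ by $e^{Ck}$ cubes of side $16\ell\Sigma/k$. By (F1),

$$\omega(P_EV)\le C\ell^3\Sigma\qquad\text{whenever }\dim E\le D .$$

Let $A=G^{1/2}\Gamma$ as in (F2), so that $\mathbb E\|A\|_{\rm op}\le2$. Let $\zeta\in\mathbb R^D$ be an independent standard Gaussian vector. Given $A$, the covariance of $A\zeta$ is at most $\|A\|_{\rm op}^2$ times a projection of rank at most $D$. Hence $\mathbb E\sup_{u\in V}u^TA\zeta\le C\ell^3\Sigma$. But $A\zeta$ has the law of $|\zeta|G^{1/2}Z$, so

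$$\omega(G^{1/2}V)\le C\ell^3\Sigma/\sqrt D .$$

By (F2), $V$ can be partitioned into at most $e^{j/100}$ cells, in each of which

$$|G^{1/2}(u-u')|\le C\ell^3\Sigma/\sqrt{Dj}. \tag{3.4}$$

*Averaging.* Choose an integer $M$ with $N\ell^2\le Mj\le2N\ell^2$. Draw $M$ independent trees and a uniform path in each. Let $u_1,\dots,u_M$ be the leaves reached and let $\bar u\in V$ be their average. Let $z_i$ be the conditional mean of $u_i$ given its cell.

For a test $(g,h)$ on the $i$th path, put

$$\chi=\sum_{i'\ne i}g^T(u_{i'}-z_{i'}),\qquad \bar h=\frac1M\Big(h+\sum_{i'\ne i}g^Tz_{i'}\Big).$$

Then $g^T\bar u-\bar h=(g^Tu_i-h+\chi)/M$. The vectors $u_{i'}-z_{i'}$ are centred, mutually independent, and independent of $g$. By (3.4), the average of $\mathbb E\chi^2$ over the $Mj$ tests is at most

$$CM\ell^6\Sigma^2/(Dj)\le C\sigma^2/\ell .$$

By Markov's inequality, with probability at least $1/2$, all but $Mj/100$ tests have $|\chi|\le\sigma/2$. Fix the trees so that this holds for at least half of the $2^{Mj}$ choices of paths. At each test with $|\chi|\le\sigma/2$, the sign of $g^T\bar u-\bar h$ identifies the branch taken, and

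$$|g^T\bar u-\bar h|\ge\frac{\sigma}{2M}=\frac{\Sigma}{8Mj}>4 .$$

*Counting.* Lemma 3.1(i) gives $e^{CN\ell}$ forecasters of accuracy $4$ on $V$ for horizon $Mj$. Each of the choices of paths just found can be reconstructed, branch by branch, from three pieces of data. These are the $M$ cells, a forecaster accurate for $\bar u$, and the set of at most $Mj/100$ positions where comparing the forecast with $\bar h$ gives the wrong branch. There are at most $e^{0.06Mj}$ such sets. Thus

$$2^{Mj-1}\le\exp(0.07Mj+CN\ell),$$

which is impossible because $Mj\ge N\ell^2$. □

The last step uses a space dilation in the spirit of Shor [18].

**Theorem 3.1** *Let $U$ be compact, convex and symmetric, with $\mathfrak m_N(U)<\sigma$. For every integer $\ell\ge\max\{\ell_0,\log N,\log(R_U/\sigma)\}$, the set $U$ has an $(N\ell^{19},\sigma\ell^3)$ search rule.*

*Proof* Scale so that $\sigma=1$, and take $E$ from Lemma 3.4. Put $T=N\ell^{19}$, $\epsilon=10\ell^{-3}$ and

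$$A=e^{-\ell}P_E+P_{E^\perp},\qquad W=AU\times\{z\in\mathbb R^T:\|z\|_1\le T\}.$$

Since $AU\subset P_{E^\perp}U+\mathcal B$, we have $\mathfrak m_j(AU)\le N\ell^9/j+2\le3T/j$ for $j\le T$. By Lemma 3.2, the second factor has $\mathfrak m_j\le CT\sqrt\ell/j$. Lemma 3.3 therefore gives a rule for $W$ with bound $CT\ell^{5/2}\le T/\epsilon$.

We define the rule for $U$ together with affine functions $\zeta_t$. In round $t$ put

$$\Lambda_t(u)=\big(Au,\ \epsilon\zeta_1(u),\dots,\epsilon\zeta_{t-1}(u),\ 0,\dots,0\big).$$

Let $A_t$ be the linear part of $\Lambda_t$ and let $M_t=A_t^TA_t$. When the rule for $W$ proposes $\hat p^t$, propose the minimizer $p^t$ of $|\Lambda_t(p)-\hat p^t|$. On receiving $g^t$, put

$$\nu_t=\max\Big\{1,\sqrt{(g^t)^TM_t^{-1}g^t}\Big\},\qquad \zeta_t(u)=\frac{(g^t)^T(p^t-u)}{\nu_t},$$

and return $\hat g^t=A_tM_t^{-1}g^t/\nu_t$, which has norm at most one.

The vector $\hat g^i$ is orthogonal to $\hat p^i-\Lambda_i(p^i)$. It also vanishes in the coordinates filled from round $i$ on. Hence

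$$(\hat g^i)^T(\hat p^i-\Lambda_t(u))=\zeta_i(u)\qquad(i\le t).$$

Let $u\in U$. If some $\zeta_t(u)<0$, then (2.1) holds at $u$, so assume otherwise. If $\Lambda_t(u)\in W$, then Lemma 3.3 gives $\sum_{i\le t}\zeta_i(u)\le T/\epsilon$, and thus $\Lambda_{t+1}(u)\in W$. By induction,

$$\sum_{t\le T}\zeta_t(u)\le T/\epsilon. \tag{3.5}$$

Let $J$ be the number of rounds with $\nu_t\le2$. We have $M_{t+1}=M_t+\epsilon^2g^t(g^t)^T/\nu_t^2$, so each of the other rounds multiplies the determinant by $1+\epsilon^2$. Also $M_1\preceq I$ and $\log\det M_1=-2\ell\dim E\ge-\epsilon^2T/12$. Therefore

$$\tfrac23\epsilon^2(T-J)-\tfrac1{12}\epsilon^2T\le\log\det M_{T+1}\le\epsilon^2\sum_t\nu_t^{-2}\le\epsilon^2(J+T/4).$$

It follows that $J\ge T/5$. By (3.5), one of these $J$ rounds has $(g^t)^T(p^t-u)\le10/\epsilon=\ell^3$. □

## 4 Convergence rate and its optimality

*Proof of Theorem 1.1(a)* Each summand in (2.2) has radius at most $e^\ell$ and satisfies $\mathfrak m_{N\ell^{10}}\le1$. For the ball this follows from Lemma 3.2. Apply Lemma 3.1(i) to each summand with $\sigma=2$ and add the forecasters. This gives $e^{CN\ell^{11}}$ forecasters of accuracy $24$ on $U$ for horizon $N\ell^{12}$. By Lemma 3.1(ii), $\mathfrak m_{N\ell^{12}}(U)<25$. Theorem 3.1, with $2\ell$ in place of $\ell$, now provides a $(T,\ell^4)$ search rule with $T\le N\ell^{32}$.

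Run the method of Sect. 2. The hypothesis of Theorem 2.1 holds in the first stage with $a^*=x^*$. Since $\gamma$ is halved, it holds in every later stage with $a^*=a$. By (2.6), all shifts satisfy $\|b\|\le10\kappa\ell^8\alpha\beta$. In particular they are bounded.

In the last stage $\gamma=4^{-\ell}\ell^4\alpha$. By (2.5) and (2.6), the output $y$ satisfies

$$\|\operatorname{res}(y)\|\le10\kappa\ell^8\alpha\beta+6\kappa\,e^\ell\beta\,4^{-\ell}\ell^4\alpha\le\kappa\ell^9\alpha\beta .$$

The number of calls is $(2\ell+1)T\le N\ell^{34}$. □

For the lower bound we use a resisting oracle, as in [15]. The difficulty is to find one orthonormal sequence that is hard for both $X$ and $K$. Write each $k\in K$ as $k=k^+-k^-$ with $k^\pm\in K$. For the NCP we take the positive and negative parts of $k$, which lie in $K$ because the norm is absolute. For equations we take $k^+=k$ and $k^-=0$.

**Lemma 4.1** *Assume (1.4), $\mathfrak m_N(X)>\alpha$ and $\mathfrak m_N(K)>\beta$. Fix $x^0$, $L>0$, and a deterministic procedure that evaluates a mapping at $T\le3N/\ell^2$ points. There is a monotone $L$-Lipschitz mapping $\Phi:\mathbb R^n\to\mathbb R^n$ with a zero in $x^0+X$, and a vector $\hat k$ of the form $k^+$ or $k^-$, such that*

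$$\hat k^T\Phi(z)\le-L\alpha\beta/12$$

*at every point $z$ that the procedure evaluates. Moreover, $\Phi_1=0$ and $\Phi$ does not depend on $z_1$.*

*Proof* *The mappings.* Given orthonormal vectors $f_1,\dots,f_t$, put

$$o_i=\alpha/2-f_i^T(z-x^0),\qquad \Pi_i=\max\{0,o_1,\dots,o_i\},\qquad \pi_i=\Pi_i-\Pi_{i-1},$$

where $\Pi_0=0$, and define

$$\Phi^t(z)=-\frac L2\sum_{i\le t}\pi_if_i .$$

The numbers $\pi_i$ and $\Pi_i-o_i$ are nonnegative and have product zero. Denoting differences between two points by $\Delta$, we get

$$\sum\Delta\pi_i\,\Delta o_i\ge\sum\Delta\pi_i\,\Delta\Pi_i\ge\tfrac12\sum(\Delta\pi_i)^2 .$$

Thus $\Delta z^T\Delta\Phi^t\ge|\Delta\Phi^t|^2/L$, so $\Phi^t$ is monotone and $L$-Lipschitz.

If $f_t,\dots,f_T$ are orthogonal to $z-x^0$, then $o_t=\dots=o_T=\alpha/2$. In that case

$$\Phi^T(z)=\Phi^t(z),\qquad \sum_i\pi_i\ge\alpha/2. \tag{4.1}$$

*The vectors.* Take trees of depth $N$ and margin one in $X/\alpha$ and in $K/\beta$. In each tree we keep a current node and a nonempty set of surviving leaves below it. Denote these leaves by $u$ and $k$, respectively.

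We also keep a subspace $E$ with an orthonormal basis, starting with the first coordinate vector. Whenever a vector $g$ enters this basis, we discard leaves so that each of $g^Tu$, $g^Tk^+$ and $g^Tk^-$ varies by at most $1/(100N)$ over the survivors. By the pigeonhole principle, a fraction $e^{-C\ell}$ can be kept. Since $\dim E$ will not exceed $N$, the projections of $u$, $k^+$ and $k^-$ onto $E$ each vary by at most $0.01$.

Run four copies of the procedure, indexed by pairs of signs. Each copy has a pending query $z$. A round consists of three operations.

1. Add the four vectors $z-x^0$ to $E$.

2. In the first tree, move to a child as long as it holds more than $2/3$ of the survivors, discarding the others. Let $g$ be the test where this stops, and put $g'=P_{E^\perp}g$. Survivors below different children have values of $g'^Tu$ separated by a gap of at least $1.98$. So below one child all of them satisfy $|g'^Tu|\ge0.99$. Move to that child. Do the same in the second tree, obtaining $g''$.

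3. Add $Y=\operatorname{span}\{g',g''\}$ to $E$ and pick survivors $u$ and $k$. Then $|P_Yu|\ge0.99$, and $|P_Yk^\iota|\ge0.495$ for some sign $\iota$. Choose a sign $\varsigma$ with $\varsigma(P_Yu)^TP_Yk^\iota\ge0$, and let $f\in Y$ be the unit bisector of $\varsigma P_Yu$ and $P_Yk^\iota$. All survivors then satisfy
$$\varsigma f^Tu\ge1/2,\qquad f^Tk^\iota\ge1/3. \tag{4.2}$$
Give $f$ to the copy $(\varsigma,\iota)$ as its next vector $f_t$, and answer its pending query by $\Phi^t$.

After at most $4T$ rounds some copy has $T$ vectors, and we stop. At that time $\dim E\le24T+1\le N$.

We must check that neither tree is exhausted. Consider $\log_2$ of the ratio of the number of all leaves below the current node to the number of survivors. This quantity starts at zero and is never negative. Each move to a child holding more than $2/3$ lowers it by at least $\log_2(4/3)$. The one other move in a round raises it by at most one, and the remaining discarding raises it by at most $C\ell$ per round. The depth reached is therefore at most $C\ell T<N$.

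*Conclusion.* Let $\Phi=\Phi^T$ for the finished copy $(\varsigma,\iota)$. Its vectors are orthonormal and orthogonal to the first coordinate vector. If $z$ is its $t$th query, then $f_t,\dots,f_T$ are orthogonal to $z-x^0$. By (4.1), all its answers agree with $\Phi$. Take final survivors $u$ and $k$. By (4.2), $\Phi$ vanishes at $x^0+\varsigma\alpha u$. With $\hat k=\beta k^\iota$, (4.1) and (4.2) give

$$\hat k^T\Phi(z)\le-\frac L2\cdot\frac\beta3\cdot\frac\alpha2.\qquad\square$$

*Proof of Theorem 1.1(b)* Fix a method whose shifts are bounded by $H>0$. Choose $x^0$ so that $x^0+X\subset\{z\ge0:z_1\ge5H\}$, and put $L=r^2/100$. For $\Phi$ as in Lemma 4.1, define

$$F_1(z)=\min\{z_1-5H,0\},\qquad F_j=\Phi_j\quad(j\ge2).$$

Then $F$ is continuous and monotone, and it vanishes at every zero of $\Phi$ in $x^0+X$. We show that each call $(x,c,b)$ has an admissible answer that can be computed from two values of $\Phi$.

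For $j\ge2$, let $y_j,s_j\ge0$ solve the scalar system

$$c(\Phi_j(x)-b_j)+2L(y_j-x_j)+y_j-(1-\mu)x_j-s_j=0,\qquad y_js_j=\mu x_j^2 .$$

Let a prime denote the coordinates $j\ge2$, and let $\delta=x-y$. The error in these coordinates is $\xi'=c(\Phi(y)-\Phi(x))'+2L\delta'$. Hence

$$P:=\xi'^T\delta'\ge L|\delta'|^2,\qquad |\xi'|^2\le9LP .$$

If $P=0$, then $\xi'=0$, and we solve the first equation of (1.2) exactly.

If $P>0$, we choose $y_1>0$, with $s_1=\mu x_1^2/y_1$, so that

$$\xi_1\delta_1=-P,\qquad P\le6\delta_1^2. \tag{4.3}$$

Put $\phi=c(F_1(x_1)-b_1)\le H$.

**Case 1** $\phi\le\sqrt P$. For $y_1=x_1+t$ with $t>0$, we have $t\le\xi_1-\phi\le3t$. By continuity some $t$ gives $t\xi_1=P$. Then $P\le t\sqrt P+3t^2$, which implies $P\le6t^2$.

**Case 2** $\phi>\sqrt P$. Then $P<H^2$ and $F_1(x_1)>-H$, so $x_1>4H$. For $y_1=x_1-t$ with $0<t\le2H$, we have $t\le\phi-\xi_1\le4t$. At $t=2H$ this gives $-t\xi_1\ge2H^2>P$. So some $t$ gives $-t\xi_1=P$, and then $P\le4t^2$.

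By (4.3) and $r\ge10$,

$$\xi^T\delta=0,\qquad |\xi|^2\le(54L+36)\delta_1^2\le r^2|\delta|^2 .$$

Thus (1.3) holds. With these answers, a method making $m$ calls becomes a procedure that evaluates $\Phi$ at most $2m+1\le3N/\ell^2$ times, the last time at its output $z$. Take $\Phi$ and $\hat k\ge0$ from Lemma 4.1. Since $\operatorname{res}(z)\le F(z)\le\Phi(z)$,

$$\|\operatorname{res}(z)\|\ge-\hat k^T\operatorname{res}(z)\ge L\alpha\beta/12=r^2\alpha\beta/1200.\qquad\square$$

**Remark 4.1** The errors in this proof are orthogonal to the step. The factor $r^2$ is therefore due to the second inequality of (1.3) alone, and tightening $\eta$ does not remove it.

Without the sign constraints, the norm need not be absolute.

**Theorem 4.1** *Let $\|\cdot\|$ be any norm, and assume (1.4). Consider deterministic methods that evaluate a monotone mapping $F:\mathbb R^n\to\mathbb R^n$ which is $L$-Lipschitz in the Euclidean norm and has a zero in $x^0+X$.*

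*(a) If $\mathfrak m_N(X)\le\alpha$, $\mathfrak m_N(K)\le\beta$ and $N\ge9$, then $2N\ell^{34}$ evaluations suffice to find $x$ with $\|F(x)\|\le9L\ell^9\alpha\beta$.*

*(b) If $\mathfrak m_N(X)>\alpha$, $\mathfrak m_N(K)>\beta$ and $1\le m\le N/\ell^2$, then no method with $m$ evaluations guarantees $\|F(x)\|<L\alpha\beta/12$.*

*Proof* Part (b) is Lemma 4.1, with the output counted as one more evaluation.

For (a), put $G=F/(2L)-b$, and replace a call by $y=x-G(x)$ and $d=G(y)$. Then $|d-\delta|\le|\delta|/2$. So $|d|\le\rho|\delta|$, and (2.4) holds for all $z\in\mathbb R^n$, with $\theta=1/2$ and $\rho=3/2$. Inequality (2.5) holds with $F(y)/(2L)$ in place of $\operatorname{res}(y)$. In Sect. 2 take $Q=a+\tau U$ and $q=0$, and define the gap over $\mathbb R^n$. The proof of Theorem 1.1(a) then applies with $\kappa=9/2$. □

## 5 Examples

If $U$ contains a $j$-dimensional cube $[-\sigma,\sigma]^j$, then $\mathfrak m_j(U)\ge\sigma$. This observation and Lemmas 3.1 and 3.2 often determine $\mathfrak m_j$. The rates below hold up to logarithmic factors. In Examples 5.1–5.3, $\eta$ is fixed, $r\ge10$, and $N$ lies between $r^2$ and $n$ by logarithmic factors.

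**Example 5.1** (Euclidean data) For $X=R\mathcal B$ and the Euclidean norm, the optimal residual is $r^2R/N$. Enlarging $r$ in (1.3) is thus as costly as dividing the proximal parameter by $r^2$.

**Example 5.2** (weighted stopping rules) Let $X=R\mathcal B$ and $\|v\|^2=\sum_ii^{-2\nu}v_i^2$, with $\nu>0$ fixed. The set $K$ contains a $j$-dimensional cube with $\sigma=j^{-\nu-1/2}$. It also lies in the sum of a $j$-dimensional unit ball and $j^{-\nu}\mathcal B$. Use a net of the first summand as forecasters, and Lemma 3.1 for the second. This gives $\mathfrak m_{O(j\log j)}(K)=O(j^{-\nu-1/2})$. The optimal residual is $r^2RN^{-1-\nu}$.

**Example 5.3** ($\ell_p$ and $\ell_q$ norms) For $1\le p\le2$, the unit $\ell_p$ ball has $\mathfrak m_j$ of order $j^{-1/p}$ in high dimension, up to logarithms that may involve $n$ [3]. So if the solution is within $\ell_p$ distance $R$ and the stopping norm is $\ell_q$ with $q\ge2$, the optimal residual is $r^2RN^{-1-1/p+1/q}$. The stopping rule of [22] is the case $q=\infty$.

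**Example 5.4** (matrix equations) Apply Theorem 4.1 to $m\times m$ matrices. Let $X$ be a Frobenius ball of radius $R$, and stop in the spectral norm. Then $K$ is the nuclear norm ball, so $K\subset\mathcal B$ and $\omega(K)\le2\sqrt m$. Lemma 3.2 gives $\mathfrak m_j(K)\le\min\{j^{-1/2},8\sqrt m/j\}$. Cubes supported on part of one row, or on $\lceil j/m\rceil$ rows, match this bound up to a constant for $j\le m^2$. For $N$ below $m^2$ by logarithmic factors, the optimal residual is

$$LR\min\{N^{-1},\ \sqrt m\,N^{-3/2}\}.$$

## 6 Conclusion

For $r\ge10$ and sufficiently many calls, the best residual of deterministic LQP methods under (1.3) is a product of three factors, up to logarithms. One is $r^2$, one depends only on the set known to contain a solution, and one depends only on the absolute stopping norm. For Lipschitz monotone equations the same two geometric factors govern every norm.

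The search rule of Sect. 3 comes from a minimax argument, and the results say nothing about its running time. It remains to find efficient rules for particular sets, to reduce the logarithmic factors, and to decide whether randomized methods obey the same formula.
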